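\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\sat}{sat}

\title{\LARGE\bf Non-asymptotic Bounds for Learning to Stabilize Non-expansive Nonlinear Systems With Input Constraints and Unbounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider unknown nonlinear systems $x_{t+1}=f(x_t,u_t,w_t)$ with measured state, a compact input set, and i.i.d.\ noise having an exponential moment. The map $f$ is only assumed to be non-expansive in the state, in a known norm, and Lipschitz in the input and the noise. We construct one controller that stabilizes every such plant that can be stabilized with full knowledge of the model. It obeys a non-asymptotic high-probability bound, and it brings large states back at every linear rate below the best model-based rate. For the Euclidean norm, a second controller obeys a bound that is polynomial in four plant constants and the size of an input grid, with no other dependence on the state dimension. We show that no such polynomial bound exists for the $\ell_1$ norm, and that no universal controller exists once the Lipschitz constant in the state may exceed one.
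\end{abstract}

\section{INTRODUCTION}
A bounded actuator cannot undo a large disturbance quickly. If the noise is unbounded and the plant is unknown, the controller must therefore learn while the state visits arbitrarily remote regions. For known linear plants that are Lyapunov stable and stabilizable, bounded inputs suffice for mean-square boundedness \cite{ramponi,chatterjee}. This paper asks how much must be known about a plant for stability to be achieved by learning.

Existing answers can be divided into parametric and nonparametric ones. Siriya et al.\ \cite{siriya23} and Lei et al.\ \cite{lei} treat unknown reachable linear systems with $\|A\|\le1$ and a sufficiently large input bound. They combine least squares with saturated deadbeat control and with model predictive control (MPC), respectively, and obtain high-probability state bounds. The nonlinear framework of \cite{siriya25} needs known basis functions and a given family of stabilizing policies. Recent work on adaptive MPC \cite{kohler} and on nonlinear self-tuning regulators \cite{li} also assumes a finite-dimensional parametrization.

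On the nonparametric side, Xie and Guo \cite{xieguo} found the critical Lipschitz constant $3/2+\sqrt2$ for scalar plants with an unconstrained additive input. Reinforcement learning methods for general unbounded state spaces use a simulator and a Lyapunov condition \cite{shah}, or a known stabilizing policy outside a bounded set \cite{rlqn,lycore}. Learning methods for queues typically exploit the form of the queueing recursion \cite{walton}.

Without such information, identification is of little help, since the state can reach new regions faster than a model of them can be fitted. However, the stability argument in \cite{lei} rests on the condition $\|A\|\le1$, which says that the plant does not increase distances between states. This property makes sense without linearity, and we show that it can take the place of the model. The contributions are as follows, for plants that are non-expansive in a known norm and satisfy the regularity conditions of Section~\ref{sec:setup}.

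\textbf{(1)} One controller stabilizes every stabilizable plant, at every rate below the optimal one (Theorems~\ref{th:any} and~\ref{th:dich}). It uses no parametrization, simulator, Lyapunov function or prior bound. If the transitions have full support, then on every remaining plant no controller keeps the state even bounded in probability. To our knowledge, this is the first universal stabilization result for this class.

\textbf{(2)} For the Euclidean norm, learning does not suffer from the curse of dimensionality in the state (Theorem~\ref{th:euc}). The reason is that, far from the origin, it is enough to draw the input with probabilities that are affine in $x/|x|$.

\textbf{(3)} The hypotheses are needed (Theorem~\ref{th:lim}). With Lipschitz constant $1+\gamma$, for any $\gamma>0$, every controller diverges on some stabilizable planar plant. With the $\ell_1$ norm, the worst-case transient is exponential in the dimension.

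Several of our tools have known origins. Ollivier \cite[Sec.~5]{ollivier} showed, for uncontrolled Markov chains, that non-expansiveness transmits attraction from a bounded region to infinity. Describing non-expansive maps at infinity by linear functionals or horofunctions goes back to \cite{kn,gv}. We also use inf-convolution as in \cite{clss}, damping control \cite{jq}, drift analysis \cite{hajek}, online gradient descent \cite{zinkevich} with importance weights \cite{auer}, and optimistic discounted Q-learning \cite{wei} with state aggregation \cite{dong}.

\textit{Notation}: $\|\cdot\|$ is a given norm on $\R^n$ and $|\cdot|$ is the Euclidean norm. We write $[a]_+=\max\{a,0\}$, $\nu(x)=x/|x|$ with $\nu(0)=0$, and $\sat_a(x)=\min\{a,|x|\}\nu(x)$. The letter $C$ denotes absolute constants.

\section{Problem Setup}\label{sec:setup}
The plant is
\begin{equation}\label{sys}
x_{t+1}=f(x_t,u_t,w_t),\qquad t=0,1,\dots,
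\end{equation}
with measured state $x_t\in\R^n$, input $u_t$ in a nonempty compact set $\U\subset\R^m$, and unmeasured noise $w_t\in\R^q$. A controller is a causal, possibly randomized, rule for choosing $u_t$. We write $\mathcal F_t$ for the history before $u_t$ is drawn. The noise $w_t$ is independent of $(\mathcal F_t,u_t)$.

\begin{assumption}[Disturbance]\label{a1}
The $w_t$ are i.i.d., and $\E e^{a|w_0|}<\infty$ for some $a>0$.
\end{assumption}

\begin{assumption}[Non-expansive dynamics]\label{a2}
There is $L<\infty$ such that, for all arguments,
\[
\|f(x,u,w)-f(x',u',w')\|\le\|x-x'\|+L\big(|u-u'|+|w-w'|\big).
\]
\end{assumption}

\begin{definition}[Stabilizability and recovery]\label{def}
In this definition, controllers may know $f$ and the law of the noise. The plant is \emph{stabilizable} if there is $M<\infty$ such that, from every $x_0$, some controller achieves $\liminf_t\E\|x_t\|\le M$. For $c,r>0$ and an integer $K\ge1$, it is \emph{$(c,r,K)$-recoverable} if, from every $x_0$ with $\|x_0\|=r$, some controller and some stopping time $1\le\tau\le K$ achieve
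\[
\E\big[\|x_\tau\|+c\tau\big]\le r .
\]
The \emph{optimal rate} $c^*\in[0,\infty]$ is the supremum of $c$ over all such triples, and is $0$ if there are none.
\end{definition}

\begin{remark}
For $f=Ax+Bu+w$, Assumption~\ref{a2} is the condition $\|A\|\le1$. In general the noise may be biased or degenerate, and the uncontrolled state may diverge. Recoverability concerns a single sphere, but Theorem~\ref{th:dich} shows that $c^*>0$ is equivalent to stabilizability.
\end{remark}

Fix a dense sequence $u^1,u^2,\dots$ in $\U$, with repetitions allowed. Its mesh $\varpi(J)=\max_{u\in\U}\min_{j\le J}|u-u^j|$ tends to zero. We measure the size of one step by any number $b\ge1$ such that
\begin{equation}\label{eq:b}
\E e^{d_0/b}\le2,\qquad d_t:=\|f(0,u^1,0)\|+L\big(\operatorname{diam}\U+|w_t|\big).
\end{equation}
By Assumption~\ref{a1}, every sufficiently large $b$ qualifies.

\textbf{Control Objective:} Find a controller that depends only on $\U$ and $\|\cdot\|$, and that gives a global high-probability state bound for every stabilizable plant.

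\section{Learning-based Episodic Control Law and Theoretical Guarantees}
Fix $\theta\in(0,\frac12]$. Time is divided into episodes. An episode that starts at the state $x$ lasts
\begin{equation}\label{eq:T}
T=\big\lceil(1+\|x\|)^\theta\big\rceil
\end{equation}
steps. During it, a newly initialized learner tries to make the observed increments $\ell_t=\|x_{t+1}\|-\|x_t\|$ negative on average. We give two learners and then state the results.

\subsection{Gradient Learner (Euclidean Norm)}
Let $J=\lfloor T^{1/7}\rfloor$. The learner keeps a point of the convex set
\[
\mathcal K=\Big\{(p_j,g_j)_{j\le J}\in(\R\times\R^n)^J:\ \textstyle\sum_jp_j=1,\ \sum_jg_j=0,\ |g_j|\le p_j\Big\},
\]
starting from $p_j=1/J$ and $g_j=0$. For $|v|\le1$, the numbers $q_j(v)=p_j+\ip{g_j}{v}$ form a probability vector. At time $t$ the learner draws $j_t$ with probabilities
\[
\pi_t(j)=(1-J^{-1})\,q_j(\nu(x_t))+J^{-2}
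\]
and applies $u^{j_t}$. It then sets
\[
(p_{j_t},g_{j_t})\leftarrow(p_{j_t},g_{j_t})-J^{-6}\,\frac{\max\{\ell_t,-J\}}{\pi_t(j_t)}\,\big(1,\nu(x_t)\big)
\]
and takes the Euclidean projection of the whole parameter onto $\mathcal K$.

\subsection{Tabular Learner (Arbitrary Norm)}
Let $h_x(z)=\|x-z\|-\|x\|$. For each $J\ge1$, fix a finite Borel partition $\mathcal S_J$ of $\R^n$ such that
\begin{equation}\label{eq:cell}
|h_x(z)-h_{x'}(z)|\le1/J\quad\text{if $x,x'$ lie in the same cell and $\|z\|\le J$.}
\end{equation}
To obtain one, take a finite $\frac1{4J}$-net of the ball $\|z\|\le J$, and classify $x$ by the values of $h_x$ on the net, rounded down to multiples of $\frac1{2J}$. There are finitely many classes because $|h_x(z)|\le\|z\|$.

Let $J$ be the largest integer with $|\mathcal S_J|J^5\le\sqrt T$, or $J=1$ if there is no such positive integer. Let $\alpha=T^{-1/2}$. The learner keeps a table $Q(S,j)$ for $S\in\mathcal S_J$ and $j\le J$, initially zero, and we write $V(S)=\min_jQ(S,j)$. With $S_t$ the cell of $x_t$, it applies $u^{j_t}$, where $j_t$ is the first minimizer of $Q(S_t,\cdot)$. It then sets
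\begin{equation}\label{eq:Q}
Q(S_t,j_t)\leftarrow\big[Q(S_t,j_t)+\alpha\Delta_t\big]_+,\qquad
\Delta_t=\ell_t+J+(1-J^{-2})V(S_{t+1})-V(S_t).
\end{equation}

\begin{algorithm}
\caption{Learning-based Episodic Control}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} the norm, the sequence $(u^j)$, $\theta\in(0,\frac12]$, and one of the two learners
\Loop
\State Measure the state and compute $T$ from \eqref{eq:T}
\State Initialize the learner and run it for $T$ steps
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Results}
For a confidence level $\delta\in(0,1)$, write $\Lambda=\ln(54/\delta)$.

\begin{theorem}[Euclidean norm]\label{th:euc}
Let Assumptions~\ref{a1}--\ref{a2} hold with the Euclidean norm, and let the plant be $(c,r,K)$-recoverable. Take $b\ge\max\{1,c\}$ satisfying \eqref{eq:b} and $N$ with $L\varpi(N)\le c/4$. Put
\[
R=r+b\Big(K+\ln\frac{4Kb}{c}\Big),\qquad \lambda=\frac{c^5}{2^{24}N^2b^4}.
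\]
Then Algorithm~\ref{alg} with the gradient learner satisfies, for all $x_0$, $t$ and $\delta$,
\[
\Prob\Big(|x_t|\le\big[2|x_0|-\lambda t\big]_++(CR^2/\lambda)^{7/\theta}\Lambda^{1/(1-\theta)}\Big)\ge1-\delta .
\]
\end{theorem}

\begin{theorem}[Arbitrary norm]\label{th:any}
Let Assumptions~\ref{a1}--\ref{a2} hold. For every $0<c<c^*$ and $\epsilon>0$ there is $\tilde c<\infty$ such that Algorithm~\ref{alg} with the tabular learner satisfies, for all $x_0$, $t$ and $\delta$,
\begin{equation}\label{eq:any}
\Prob\Big(\|x_t\|\le\big[(1+\epsilon)\|x_0\|-ct\big]_++\tilde c\,\Lambda^{1/(1-\theta)}\Big)\ge1-\delta .
\end{equation}
Conversely, let $c>0$. If for every $\epsilon>0$ some controller, even a model-based one, satisfies a bound of the form \eqref{eq:any}, then $c\le c^*$.
\end{theorem}

\begin{theorem}[Dichotomy]\label{th:dich}
Let Assumptions~\ref{a1}--\ref{a2} hold.

(a) The plant is stabilizable if and only if $c^*>0$.

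(b) Suppose that $c^*=0$ and that the law of $f(x,u,w_0)$ has support $\R^n$ for all $x,u$. Then for each $\varrho>0$ there is $M_\varrho<\infty$ such that $\sum_{s<t}\Prob(\|x_s\|\le\varrho)\le M_\varrho\sqrt t$ for every controller, every $x_0$ and every $t$.
\end{theorem}

These three theorems have the following immediate consequence.

\begin{corollary}
Let Assumptions~\ref{a1}--\ref{a2} and the support condition in Theorem~\ref{th:dich}(b) hold. Suppose that some controller keeps the state bounded in probability from some initial state. Then Algorithm~\ref{alg} with the tabular learner gives $\sup_t\E\|x_t\|^p<\infty$ for all $p>0$ and all initial states. For the Euclidean norm, so does the gradient learner.
\end{corollary}

\begin{theorem}[Limits]\label{th:lim}
(a) Let $\gamma\in(0,1]$, $n=2$ and $\U=[-1,1]^4$, and fix any zero-mean noise in $\R^2$ satisfying Assumption~\ref{a1}. There are $r<\infty$ and a family of plants with this additive noise that have the following properties. Each plant satisfies the Euclidean form of Assumption~\ref{a2} with $L=1$ and with $(1+\gamma)|x-x'|$ in place of $|x-x'|$. Each has a state feedback under which $\E[|x_{t+1}|\mid x_t]\le|x_t|-\gamma/20$ whenever $|x_t|\ge r$. Yet for every $\delta\in(0,1)$, every sufficiently large $x_0$ and every controller, some plant of the family satisfies
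\[
\Prob\big(|x_t|\ge\gamma t/20\text{ for all }t\big)\ge1-\delta .
\]

(b) Let $n=k+1\ge3$ and $\U=\{-1,1\}$, and use the $\ell_1$ norm. There is a family of noise-free, $(\frac12,16k^3,16k^3)$-recoverable plants satisfying Assumption~\ref{a2}, with $L=6k^2$ and $b=30k^2$, such that the following holds from $x_0=0$. For every controller, some plant of the family has $\Prob(\|x_t\|_1\ge2^{n-2})\ge\frac12$ at $t=2^{n-2}$.
\end{theorem}

\begin{remark}
Algorithm~\ref{alg} uses none of $c,r,K,b,L,N$. In Theorem~\ref{th:euc}, the dimension $n$ enters only through these constants. If $\U$ is finite and listed first, one can take $N=|\U|$. For a box, $N$ is exponential in the input dimension $m$, and Remark~\ref{rem:m} shows that this dependence is unavoidable.
\end{remark}

\section{Proof of Main Results}
We build a Lyapunov function from the dynamics on a fixed ball (Section~\ref{sec:lyap}), show that each learner has negative drift over an episode (Sections~\ref{sec:grad} and~\ref{sec:tab}), and convert the drift into a state bound (Section~\ref{sec:stab}). Theorems~\ref{th:dich} and~\ref{th:lim} are proved in the Appendix.

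The map $F(x)=f(x,u^1,0)-f(0,u^1,0)$ is non-expansive, fixes $0$, and satisfies $\|f(x,u,w_t)-F(x)\|\le d_t$. Hence the deterministic reference trajectory $y_0=x_0$, $y_{t+1}=F(y_t)$ obeys
\begin{equation}\label{eq:ref}
\|y_{t+1}\|\le\|y_t\|,\qquad \|f(x_t,u,w_t)-y_{t+1}\|\le d_0+\dots+d_t\quad(u\in\U).
\end{equation}
Also $\ell_t\le d_t$. From \eqref{eq:b}, $\E d_t\le b$ and $\E d_t^2\le2b^2$. A sum $D$ of $T$ of the variables $d_t$ satisfies $\E e^{D/b}\le2^T$ and $\E e^{D/(bT)}\le2$. If a random variable $Y$ differs from a constant by at most $d$, where $\E e^{d/\beta}\le2$, then expanding the exponential gives
\begin{equation}\label{eq:mgf}
\ln\E e^{\mu Y}\le\mu\E Y+\mu^2\beta^2\qquad\text{for }|\mu|\le1/\beta .
\end{equation}
Finally, write $P_uG(x)=\E G(f(x,u,w_0))$. If $G$ is 1-Lipschitz, then $P_uG(x)$ is 1-Lipschitz in $x$ and $L$-Lipschitz in $u$.

\subsection{Lyapunov Function}\label{sec:lyap}
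\begin{lemma}\label{lem:G}
Let the plant be $(c,r,K)$-recoverable, let $0<c'<c\le b$, and put $R=r+b\big(K+\ln\frac{2Kb}{c-c'}\big)$. There is a 1-Lipschitz function $G$ with $\|x\|-R\le G(x)\le\|x\|$ and
\begin{equation}\label{eq:G}
G(x)=c'+\min_{\|z\|\le R,\ u\in\U}\big\{P_uG(z)+\|x-z\|\big\}\qquad\text{for }\|x\|\ge r .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal TG(x)$ denote the right side of \eqref{eq:G}, for any $x$. The operator $\mathcal T$ is monotone. If $G\ge0$, then $\mathcal TG$ is nonnegative, 1-Lipschitz, and at least $\|x\|-R$. The iterates $G_0=\|\cdot\|$, $G_{k+1}=\min\{\|\cdot\|,\mathcal TG_k\}$ therefore decrease to a 1-Lipschitz function $G$ with the stated bounds. By monotone convergence and an exchange of infima, $G=\min\{\|\cdot\|,\mathcal TG\}$. It remains to show that $\mathcal TG(x)\le\|x\|$ for $\|x\|\ge r$.

Taking for $z$ the radial projection of $x$ onto the ball gives, for all $x$ and $u$,
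\[
G(x)\le\mathcal TG(x)\le c'+P_uG(x)+2[\|x\|-R]_+ .
\]
Let $\|x_0\|=r$, and iterate this inequality up to the time $\tau$ under the controller of Definition~\ref{def}. Using $[a]_+\le be^{a/b}$, we obtain
\[
\mathcal TG(x_0)\le\E\big[\|x_\tau\|+c'\tau\big]+2\sum_{k<K}\E[\|x_k\|-R]_+\le r-(c-c')+2Kb\,2^Ke^{-(R-r)/b}\le r .
\]
For $\|x\|\ge r$, it follows that $\mathcal TG(x)\le\mathcal TG(rx/\|x\|)+\|x\|-r\le\|x\|$.
\end{proof}

\begin{remark}
Equation \eqref{eq:G} describes a predictive controller that optimizes its nominal initial state $z$, as tube MPC does \cite{mayne}. Since $z$ stays in a fixed ball, the equation involves $f$ only on that ball. The learners do not compute $G$. It is used only in the analysis.
\end{remark}

We say that a learner has \emph{drift $\kappa\in(0,b]$ beyond $\rho_0$} if an episode started at time $0$, at any radius $\rho=\|x_0\|\ge\rho_0$, satisfies $\E\|x_T\|\le\rho-\kappa T$. By \eqref{eq:ref}, this inequality holds for arbitrary inputs when $\|y_T\|\le\rho-2bT$. Moreover, \eqref{eq:T} gives $\rho\ge T^2-2T$. So for $T\ge8b$, in proving a drift bound we may assume that
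\begin{equation}\label{eq:far}
\rho\ge T^2/2\qquad\text{and}\qquad\|y_t\|\ge\rho-2bT\ge\rho/2\quad(t\le T).
\end{equation}

\subsection{Drift Bound for the Gradient Learner}\label{sec:grad}
Here the norm is Euclidean, $R$, $N$ and $\lambda$ are as in Theorem~\ref{th:euc}, and $G$ is given by Lemma~\ref{lem:G} with $c'=c/2$. Note that $R\ge b$. We write $\av$ for the average over $0\le t<T$, and put $v_t=\nu(y_t)$, $\bar f(z,u)=\E f(z,u,w_0)$ and
\[
m_t(j)=\min_{|z|\le R}\big\{\ip{v_{t+1}}{\bar f(z,u^j)}-\ip{v_t}{z}\big\}.
\]
These numbers are deterministic, and $|m_t(j)|\le3R$. We will see that $m_t(j)$ bounds the mean increment caused by $u^j$, up to a small error. The key step is that a fixed affine policy makes it negative on average.

\begin{lemma}[Affine policies suffice]\label{lem:aff}
Assume \eqref{eq:far}, $T\ge16R/c$ and $J\ge N$. Then some point of $\mathcal K$ satisfies
\[
\av\textstyle\sum_jq_j(v_t)\,m_t(j)\le-8\lambda+68R^2/T .
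\]
\end{lemma}
\begin{proof}
Put $c_1=c/4$ and $\zeta=c_1^4/(2^{11}N^2b^4)$, so that $8\lambda=c_1\zeta$. We use only the indices $j\le N$ and set the other parameters to zero.

\emph{Step 1: a dual inequality.} For a unit vector $v$, let $G^*(v)=\sup_x\{\ip vx-G(x)\}\in[0,R]$. Since $G(\varrho v)\le G(x)+|\varrho v-x|$ for every $x$, we have $\liminf_{\varrho\to\infty}(\varrho-G(\varrho v))\ge G^*(v)$. Let $v'$ be any unit vector, and let $(z,u)$ attain the minimum in \eqref{eq:G} at $x=\varrho v$, where $\varrho\ge r$. Then
\[
G(\varrho v)\ge c/2+\ip{v'}{\bar f(z,u)}-G^*(v')+\varrho-\ip vz .
\]
Replacing $u$ by the nearest $u^j$ costs at most $c/4$. Letting $\varrho\to\infty$ gives
\begin{equation}\label{eq:dual}
\min_{|z|\le R,\ j\le N}\big\{\ip{v'}{\bar f(z,u^j)}-\ip vz\big\}\le G^*(v')-G^*(v)-c_1 .
\end{equation}

\emph{Step 2: directions with a large mean.} Let $\bar v=\av v_{t+1}$, and suppose that $|\bar v|\ge\zeta$. By \eqref{eq:dual} with $v=v'=\nu(\bar v)$, some pair $(z,j)$ has $\ip{\bar v}{\bar f(z,u^j)-z}\le-c_1\zeta$. Since $|\bar v-\av v_t|\le2/T$, we get $\av m_t(j)\le-c_1\zeta+2R/T$. The constant input $u^j$ then proves the lemma. From now on, $|\bar v|<\zeta$.

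\emph{Step 3: input authority or dissipation.} Let $f_j=\bar f(0,u^j)$ and $f_*=\frac1N\sum_jf_j$, so that $|f_j|\le b$. Write
\[
m_t(j)=\ip{v_{t+1}}{f_*}+a_t(j)-\sigma_t(j),\qquad a_t(j):=\ip{v_{t+1}}{f_j-f_*}.
\]
The choice $z=0$ shows that the slack $\sigma_t(j)$ is nonnegative. Put $\mathcal A=\av\sum_ja_t(j)^2$ and $\Sigma=\av\sum_j\sigma_t(j)$. Then $\av\min_jm_t(j)\ge-b\zeta-\sqrt{\mathcal A}-\Sigma$. On the other hand, \eqref{eq:dual} telescopes to $\av\min_jm_t(j)\le-c_1+R/T$. Both $b\zeta$ and $R/T$ are at most $c_1/4$, so
\begin{equation}\label{eq:alt}
\sqrt{\mathcal A}+\Sigma\ge c_1/2 .
\end{equation}

\emph{Step 4: the present direction predicts the next one.} By \eqref{eq:far}, $|v_t-y_t/\rho|\le4b/T$. As $F$ is non-expansive, it follows that $|v_{s+1}-v_{t+1}|\le|v_s-v_t|+16b/T$ for $s,t<T$. Therefore
\[
\Gamma_{st}:=\ip{v_{s+1}}{v_{t+1}}-\ip{v_s}{v_t}\ge-32b/T .
\]
Also $\sum_{s,t}\Gamma_{st}=|\sum_tv_{t+1}|^2-|\sum_tv_t|^2\le4T$. Together these give $T^{-2}\sum_{s,t}|\Gamma_{st}|\le68b/T$.

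Define $\phi_j=\av(a_t(j)v_t)$ and $\phi_j'=\av(a_t(j)v_{t+1})$. Since $|a_t(j)|\le2b$,
\[
|\phi_j'|^2-|\phi_j|^2=T^{-2}\textstyle\sum_{s,t}a_s(j)a_t(j)\Gamma_{st}\le272b^3/T .
\]
Moreover, $\mathcal A=\sum_j\ip{\phi_j'}{f_j-f_*}$ and $\sum_j|f_j-f_*|^2\le Nb^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:phi}
\textstyle\sum_j|\phi_j|^2\ge\mathcal A^2/(Nb^2)-272Nb^3/T .
\end{equation}

\emph{Step 5: the policy.} Take $p_j=1/N$ and $g_j=-\phi_j/(4bN)$. Then $\sum_jg_j=0$ and $|g_j|\le1/(2N)$. So this point lies in $\mathcal K$, and $q_j(v_t)\ge1/(2N)$. Using $\sum_ja_t(j)=0$ and \eqref{eq:phi},
\[
\av\sum_jq_j(v_t)m_t(j)\le b\zeta-\frac{\sum_j|\phi_j|^2}{4bN}-\frac{\Sigma}{2N}
\le b\zeta-\Big(\frac{\mathcal A^2}{4N^2b^3}+\frac{\Sigma}{2N}\Big)+\frac{68b^2}{T}.
\]
By \eqref{eq:alt}, either $\mathcal A\ge c_1^2/16$ or $\Sigma\ge c_1/4$. In both cases the term in parentheses is at least $2b\zeta$. Since $b\ge c_1$, the lemma follows.
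\end{proof}

\begin{proposition}\label{pr:grad}
Under the hypotheses of Theorem~\ref{th:euc}, the gradient learner has drift $2\lambda$ beyond $(72R^2/\lambda)^{7/\theta}$.
\end{proposition}
\begin{proof}
At such radii $J\ge71R^2/\lambda$. This implies $J\ge\max\{N,2b\}$ and $T\ge\max\{8b,16R/c\}$. Assume \eqref{eq:far}, and let $q^*$ be the policy of Lemma~\ref{lem:aff}. It is determined by $x_0$. Define
\[
\bar\ell_t(j)=\E\big[\max\{|f(x_t,u^j,w_t)|-|x_t|,\,-J\}\mid\mathcal F_t\big]\le b .
\]

We first compare $\bar\ell_t$ with $m_t$. Let $|z|\le R$, $x^+=f(x_t,u^j,w_t)$ and $z^+=f(z,u^j,w_t)$. By non-expansiveness,
\[
|x^+|-\ip{\nu(x^+)}{z^+}\le|x^+-z^+|\le|x_t-z|\le|x_t|-\ip{\nu(x_t-z)}{z}.
\]
Thus $|x^+|-|x_t|\le\Xi:=\ip{\nu(x^+)}{z^+}-\ip{\nu(x_t-z)}{z}$. As $|z^+|\le R+d_t$, we have $\max\{\Xi,-J\}\le\Xi+(2R+d_t)^2/(4J)$. Let $D=\sum_{s<T}d_s$. From $|\nu(x)-\nu(y)|\le2|x-y|/|y|$, \eqref{eq:ref} and \eqref{eq:far},
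\[
\Xi\le\ip{v_{t+1}}{z^+}-\ip{v_t}{z}+\tfrac4\rho\big(D(R+d_t)+(D+R)R\big).
\]
Take conditional expectations and minimize over $z$. This gives $\bar\ell_t(j)\le m_t(j)+e_t$, where $e_t$ does not depend on $j$ and $\E e_t\le\frac{10R^2}{4J}+\frac{40R^2}{T}\le43R^2/J$. Furthermore, $\sum_j|q_j^*(\nu(x_t))-q_j^*(v_t)|\le4D/\rho$, whose mean is at most $8b/T$. Lemma~\ref{lem:aff} now yields
\begin{equation}\label{eq:comp}
\E\av\textstyle\sum_jq_j^*(\nu(x_t))\,\bar\ell_t(j)\le-8\lambda+(68+43+24)R^2/J .
\end{equation}

Next we compare the learner with $q^*$. Projected gradient steps of size $\eta$ along arbitrary vectors $\nabla_t$, on a convex set of diameter $d$, produce iterates $\chi_t$ with
\[
\textstyle\sum_t\ip{\nabla_t}{\chi_t-\chi^*}\le d^2/(2\eta)+\frac\eta2\sum_t|\nabla_t|^2
\]
for every $\chi^*$ in the set \cite{zinkevich}. In our case $d^2\le8$ and $\eta=J^{-6}$. The $j$th block of $\E[\nabla_t\mid\mathcal F_t]$ is $\bar\ell_t(j)(1,\nu(x_t))$. Since $\pi_t(j)\ge J^{-2}$, we have $\E|\nabla_t|^2\le2(J^2+2b^2)J^3\le4J^5$. So replacing $q^*$ by the learner's current $q$ increases the left side of \eqref{eq:comp} by at most $4J^6/T+2/J\le6/J$. The term $J^{-2}$ in $\pi_t$ contributes at most $b/J$ per step. Therefore
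\[
\E\av\ell_t\le(1-J^{-1})\big(-8\lambda+141R^2/J\big)+b/J\le-4\lambda+142R^2/J\le-2\lambda .\qedhere
\]
\end{proof}

\subsection{Drift Bound for the Tabular Learner}\label{sec:tab}
\begin{proposition}\label{pr:tab}
Let the plant be $(c,r,K)$-recoverable, and let $0<\kappa<c\le b$. Then the tabular learner has drift $\kappa$ beyond some finite radius.
\end{proposition}
\begin{proof}
Take $c'\in(\kappa,c)$, and $G$ and $R$ from Lemma~\ref{lem:G}. Put $\varepsilon=\max\{1/J,L\varpi(J)\}$. As $T\to\infty$, we have $J\to\infty$ and $\varepsilon\to0$, while $J\le T^{1/10}$. Take $T$ large, so that $J\ge R\ge c'\ge4\varepsilon$, and assume \eqref{eq:far}. A subscript $t$ on $Q$ or $V$ denotes its value before the update of step $t$.

\emph{Step 1: a good input in each cell.} Call a cell $S$ \emph{outer} if it contains a point $x_S$ with $\|x_S\|\ge r$. Let $(z,u)$ attain the minimum in \eqref{eq:G} at $x_S$, and let $u^{j(S)}$, $j(S)\le J$, be a grid point nearest to $u$. Put $W(S)=G(x_S)-\|x_S\|+R\in[0,R]$. For $x\in S$ with $\|x\|\ge r$, \eqref{eq:cell} and \eqref{eq:G} give
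\[
W(S)\le G(x)-\|x\|+R+\varepsilon,\qquad
P_{u^{j(S)}}G(x)\le P_uG(z)+\|x-z\|+\varepsilon\le\|x\|+W(S)-R-c'+2\varepsilon .
\]
Let $\xi_t=G(x_{t+1})-P_{u_t}G(x_t)$. If $\|x_t\|,\|x_{t+1}\|\ge r$ and $j_t=j(S_t)$, it follows that
\begin{equation}\label{eq:good}
\ell_t+W(S_{t+1})\le W(S_t)-c'+3\varepsilon+\xi_t .
\end{equation}

\emph{Step 2: noise.} For each outer cell let $Z_0(S)=0$. Set $Z_{t+1}(S)=[(1-\alpha)Z_t(S)+\alpha\xi_t]_+$ if $(S_t,j_t)=(S,j(S))$, and $Z_{t+1}(S)=Z_t(S)$ otherwise. After its $k$th update, $Z(S)$ is the maximum of $0$ and the sums
\[
\textstyle\sum_{l=i}^k\alpha(1-\alpha)^{k-l}\xi^{(l)},\qquad 1\le i\le k .
\]
Here $\xi^{(l)}$ is the noise at the $l$th update, taken as $0$ if that update does not occur. For fixed $(S,i,k)$, this is a sum of martingale differences with predictable weights. Each weight is at most $\alpha$, and their squares sum to at most $\alpha$. Since $|G(x_{t+1})-G(F(x_t))|\le d_t$, \eqref{eq:mgf} shows that the sum exceeds $\varepsilon$ with probability at most $e^{-\varepsilon^2/(4\alpha b^2)}$.

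Let $\Omega$ be the event that $Z_t(S)\le\varepsilon$ and $d_t\le T^{1/4}$ throughout the episode, for all outer $S$. A union bound gives
\[
\Prob(\Omega^c)\le T^{5/2}e^{-T^{3/10}/(4b^2)}+2Te^{-T^{1/4}/b}\longrightarrow0 .
\]
On $\Omega$, for large $T$, we have $\|x_t\|\ge r$ for all $t\le T$ by \eqref{eq:ref} and \eqref{eq:far}, and also $\alpha(\ell_t+J)\le\varepsilon$.

\emph{Step 3: the table stays bounded on $\Omega$.} Let $M=J^2(J-c'+4\varepsilon)\in[\varepsilon,J^3]$. We claim that, for outer $S$,
\[
Q_t(S,j(S))\le W(S)+M-\varepsilon+Z_t(S),\qquad\text{and hence}\qquad V_t(S)\le W(S)+M .
\]
This holds at $t=0$. Suppose that it holds at time $t$ and that the entry $(S,j(S))$ is updated. By \eqref{eq:good},
\[
\ell_t+J+(1-J^{-2})V_t(S_{t+1})\le\ell_t+W(S_{t+1})+M+c'-4\varepsilon\le W(S)+M-\varepsilon+\xi_t .
\]
The update \eqref{eq:Q} averages the old entry and the left side with weights $1-\alpha$ and $\alpha$, and takes the positive part. The claimed bound is nonnegative, so it is preserved. The same averaging formula shows that any updated entry is at most $R+M+\varepsilon\le3J^3$.

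\emph{Step 4: summation.} On $\Omega$, by \eqref{eq:Q},
\[
\ell_t=\Delta_t+\big(V_t(S_t)-V_t(S_{t+1})\big)+\big(J^{-2}V_t(S_{t+1})-J\big).
\]
We sum the three terms over $t<T$. Step $t$ raises the sum of all entries by at least $\alpha\Delta_t$, so $\sum_t\Delta_t\le3|\mathcal S_J|J^4/\alpha\le3\varepsilon T$. Step $t$ can change $V(S_{t+1})$ only if $S_{t+1}=S_t$, and then $\alpha\Delta_t\le\alpha(\ell_t+J)\le\varepsilon$. Thus $V_{t+1}(S_{t+1})\le V_t(S_{t+1})+\varepsilon$, and the second term telescopes to at most $\varepsilon T$. The third term is at most $-c'+5\varepsilon$ at each step, by Step 3. Using $\ell_t\le d_t$ on $\Omega^c$, we obtain
\[
\tfrac1T\big(\E\|x_T\|-\rho\big)\le(-c'+9\varepsilon)\Prob(\Omega)+b\sqrt{2\Prob(\Omega^c)} .
\]
This is at most $-\kappa$ for large $T$, uniformly in the starting point.
\end{proof}

\subsection{Stability Bound}\label{sec:stab}
\begin{lemma}\label{lem:stab}
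Suppose that the learner has drift $\kappa\in(0,b]$ beyond $\rho_0$, and let $\epsilon\in(0,\frac12)$. Then for all $x_0$, $t$ and $\delta$, with probability at least $1-\delta$,
\[
\|x_t\|\le\big[(1+\epsilon)\|x_0\|-(1-2\epsilon)\kappa t\big]_++2\rho_0+Cb^{11}(\epsilon\kappa)^{-7}\Lambda^{1/(1-\theta)} .
\]
\end{lemma}
\begin{proof}
Let $s^*$ be the last time in $[0,t]$ at which an episode starts at a radius below $\rho_0$, with $s^*=0$ if there is none. Let $\Omega$ be the event that $d_{t-i}+\dots+d_{t-1}\le b(i+\Lambda)$ for all $1\le i\le t$. Then $\Prob(\Omega^c)\le\sum_{i\ge1}(2/e)^ie^{-\Lambda}\le3e^{-\Lambda}$.

Fix $s\le t$, and define the $\mathcal F_s$-measurable quantities
\[
i=t-s,\qquad Y=1+\|x_s\|+b(i+\Lambda),\qquad \mu=\frac{\epsilon\kappa}{2b^2Y^\theta}.
\]
On $\Omega_s=\Omega\cap\{s^*=s\}$, an episode starts at $s$, every episode starting in $[s,t]$ has length at most $2Y^\theta$, and every episode starting in $(s,t]$ starts at a radius at least $\rho_0$.

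Cut $[s,t]$ at the starting times of episodes. To a piece of length $T'$ over which the radius changes by $X$, attach the factor $e^{\mu(X+(1-\epsilon)\kappa T')}$. Replace the factor by $0$ if one of the conditions just listed fails for that piece, which is known when the piece starts. For the first and the last piece, the factor has conditional mean at most $2e$, because $\mu\le1/(bT')$ and $\mu\kappa T'\le1$. Every other piece is a complete episode. For it, \eqref{eq:ref} and \eqref{eq:mgf} with $\beta=bT'$ bound the conditional mean by $\exp(-\mu\epsilon\kappa T'+\mu^2b^2T'^2)\le1$. Hence
\[
\E\Big[\mathbf 1_{\Omega_s}e^{\mu(\|x_t\|-\|x_s\|+(1-\epsilon)\kappa i)}\Big]\le4e^2<30 .
\]
Apply Markov's inequality at level $e^\Lambda(1+i)^2$ and sum over $s$. Outside an event of probability $(3+5\pi^2)e^{-\Lambda}\le\delta$, we get, with $s=s^*$,
\[
\|x_t\|\le\|x_s\|-(1-\epsilon)\kappa i+D\,Y^\theta\big(\Lambda+2\ln(1+i)\big),\qquad D:=2b^2/(\epsilon\kappa).
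\]

The last term is at most $D\Lambda Y^\theta+8DY^{3/4}$. For $a\in(0,1)$ and $p,\eta>0$ we have $pY^a\le\eta Y+p^{1/(1-a)}\eta^{-a/(1-a)}$. With $\eta=\epsilon\kappa/(2b)$, the last term is therefore at most
\[
2\eta Y+D^2\eta^{-1}\Lambda^{1/(1-\theta)}+(8D)^4\eta^{-3}\le\epsilon\|x_s\|+\epsilon\kappa i+Cb^{11}(\epsilon\kappa)^{-7}\Lambda^{1/(1-\theta)} .
\]
Since either $s^*=0$ or $\|x_{s^*}\|<\rho_0$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:euc}]
Combine Proposition~\ref{pr:grad} with Lemma~\ref{lem:stab}, taking $\kappa=2\lambda$ and $\epsilon=\frac14$. Then use $b^{11}\lambda^{-7}\le(R^2/\lambda)^7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:any}]
Choose $\kappa\in(c,c^*)$, and decrease $\epsilon$ so that $(1-2\epsilon)\kappa\ge c$. The plant is recoverable at some rate above $\kappa$, and we may take $b$ at least that rate. Proposition~\ref{pr:tab} and Lemma~\ref{lem:stab} give \eqref{eq:any}.

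Conversely, integrating \eqref{eq:any} over $\delta$ gives, for some constant $M$,
\begin{equation}\label{eq:mean}
\E\|x_t\|\le\big[(1+\epsilon)\|x_0\|-ct\big]_++M .
\end{equation}
For $r>M$, take $\tau=K=\lceil(1+\epsilon)r/c\rceil$. Then the plant is $((r-M)/K,r,K)$-recoverable. Letting $r\to\infty$ gives $c^*\ge c/(1+\epsilon)$, and $\epsilon$ is arbitrary.
\end{proof}

\section{Examples}
In the first two examples the norm is Euclidean, and the noise has mean zero and satisfies Assumption~\ref{a1}.

\emph{Linear plants.} As in \cite{lei}, let $f=Ax+Bu+w$ with $\|A\|\le1$ and $\U=[-u_{\max},u_{\max}]^m$. Suppose that $\mathcal R=[B\ \cdots\ A^{K-1}B]$ has $n$th singular value $\underline\sigma>0$, and put $a=\underline\sigma u_{\max}$. The input block $-\mathcal R^\dagger\sat_a(A^Kx_0)$ is admissible. From $|x_0|=r:=a+K\E|w_0|^2/a$, it gives
\[
\E|x_K|^2\le(r-a)^2+K\E|w_0|^2\le(r-a/2)^2 .
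\]
The plant is thus $(a/(2K),r,K)$-recoverable, and Theorem~\ref{th:euc} applies for every $u_{\max}>0$.

\emph{Nonparametric dynamics and actuator.} Let $f=\Phi(x)+\Psi(u)+w$. Here $\Phi$ is any non-expansive map with $\Phi(0)=0$, and $\Psi$ is any Lipschitz map such that the convex hull of $\Psi(\U)$ contains the ball of radius $a>0$ about $0$. Put $\sigma^2=\max_u|\Psi(u)|^2+\E|w_0|^2$ and $r=2\sigma^2/a\ge2a$. For $|x_0|=r$, some $u$ has $\ip{\Phi(x_0)}{\Psi(u)}\le-a|\Phi(x_0)|$, and then
\[
\E|x_1|^2\le r^2-2ar+\sigma^2\le(r-a/2)^2 .
\]
The plant is $(a/2,r,1)$-recoverable, and Theorem~\ref{th:euc} applies with both $\Phi$ and $\Psi$ unknown.

\emph{Networks of buffers.} Let $a(w)$ and $s(u,w)$ be nonnegative Lipschitz arrival and service vectors, and let $\Pi$ be a substochastic routing matrix. With operations taken componentwise, the map
\[
f(x,u,w)=[x]_++a(w)-(I-\Pi^\top)\min\{[x]_+,s(u,w)\}
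\]
is non-expansive in $\ell_1$, since each column of its Jacobian in $x$ has $\ell_1$ norm at most one. The tabular learner therefore stabilizes every stabilizable network of this form, without knowing $a$, $s$ or $\Pi$.

\section{Conclusion}
Under Assumptions~\ref{a1}--\ref{a2}, every plant that can be stabilized with a model can be stabilized without one, at every rate below the optimal one. In the Euclidean case there is also a polynomial bound with no explicit dependence on the state dimension. The Lipschitz constant one cannot be increased.

Some limitations remain. The norm must be known. The bounds grow like $\ln^{1/(1-\theta)}(1/\delta)$, whereas \cite{siriya23} obtains $\ln(1/\delta)$ for linear plants with a large input bound. The learners restart in each episode, so the offset in the bound does not improve with time. The polynomial in Theorem~\ref{th:euc} has high degree, and the constant $\tilde c$ in Theorem~\ref{th:any} is not explicit.

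\section*{Appendix}

\subsection*{Proof of Theorem~\ref{th:dich}}
Let $H_0=\|\cdot\|$ and $H_{k+1}=\min\{\|\cdot\|,\min_uP_uH_k\}$. These functions are 1-Lipschitz. By finite-horizon dynamic programming, $H_k(x_0)$ is the minimum of $\E\|x_\tau\|$ over controllers and stopping times $0\le\tau\le k$, and a deterministic rule attains it. The $H_k$ decrease, uniformly on compact sets, to a 1-Lipschitz function $H$ with $0\le H\le\|\cdot\|$ and $H\le P_uH$ for all $u$.

Suppose that $H\le M$ for some $M$, and put $r=M+1$. For some $K$ we have $H_K\le r-\frac12$ on the sphere of radius $r$. On that sphere the optimal rule does not stop at time $0$, so the plant is $(\frac1{2K},r,K)$-recoverable. Thus $c^*>0$ whenever $H$ is bounded.

(a) Stabilizability implies $H\le M$, and hence $c^*>0$. Conversely, if $c^*>0$, then Theorem~\ref{th:any} gives \eqref{eq:mean}.

(b) Since $c^*=0$, $H$ is unbounded and so is not constant. By the support condition, $H(f(x,u,w_0))$ is not almost surely constant. Let $\psi=\sqrt{1+H^2}$, which is 1-Lipschitz. The strict Jensen inequality gives $P_u\psi>\sqrt{1+(P_uH)^2}\ge\psi$ everywhere. By compactness, there is $\eta>0$ with $P_u\psi(x)-\psi(x)\ge\eta$ for all $\|x\|\le\varrho$ and $u\in\U$.

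Under any controller, $Y_s=\sum_{k<s}(\psi(x_{k+1})-P_{u_k}\psi(x_k))$ is a martingale with $\E Y_s^2\le2b^2s$. Let $Z$ be the number of visits to the ball $\|x\|\le\varrho$ before time $t$. If $Z\ge1$ and $s$ is the last such visit, then
\[
\eta(Z-1)\le\psi(x_s)-\psi(x_0)-Y_s\le\varrho+\max_{k\le t}|Y_k| .
\]
Doob's inequality gives $\E Z\le1+(\varrho+2b\sqrt{2t})/\eta$. \qed

\subsection*{Proof of Theorem~\ref{th:lim}(a)}
Let $a=\gamma/5$, and let $O$ be the rotation by the angle $2\pi\sqrt2$. Since $\operatorname{dist}(k\sqrt2,\mathbb Z)\ge1/(4k)$,
\begin{equation}\label{eq:dio}
|O^kx-x|\ge|x|/k\qquad(k\ge1).
\end{equation}
For $i\in\mathbb Z^2$, let $\chi_i(x)=\prod_{l=1}^2[1-|x^{(l)}-i^{(l)}|]_+$, where superscripts denote coordinates. These functions sum to one. Call $i$ \emph{active} at $x$ if $\chi_i(x)>0$. Index the four coordinates of $u$ by the classes of $\mathbb Z^2$ modulo $2$. For signs $\omega_i\in\{-1,1\}$, define
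\[
\beta(x,u)=\tfrac12+\textstyle\sum_i\chi_i(x)\,\omega_i\,u^{(i\bmod2)},\qquad
f(x,u,w)=O\big(x+a\beta(x,u)\sat_1(x)\big)+w .
\]
We have $|\beta|\le\frac32$, and $\beta$ is $2\sqrt2$-Lipschitz in $x$ and 1-Lipschitz in $u$. This gives the stated Lipschitz bounds. At each $x$, at most one node of each class is active. A feedback that knows $\omega$ can therefore make $\beta=-\frac12$. For $|x|$ large, it gives
\[
\E|f(x,u,w_0)|\le\big((|x|-a/2)^2+\E|w_0|^2\big)^{1/2}\le|x|-a/4 .
\]

Now fix a controller, and draw the signs independently and uniformly. Let $\tau$ be the first time $t$ at which $|x_t|<1$, or $|x_t-x_s|\le3$ for some $s<t$. Let $\mathcal G_t$ be generated by the controller's randomization, by $w_0,\dots,w_{t-1}$, and by the signs of the nodes active at $x_0,\dots,x_{t-1}$. Then $x_t$ and $u_t$ are $\mathcal G_t$-measurable. For $t<\tau$, the nodes active at $x_t$ have never been active before, so their signs are uniform given $\mathcal G_t$. Hence
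\[
\xi_t=\mathbf 1_{\{t<\tau\}}\Big(a\big(\beta(x_t,u_t)-\tfrac12\big)+\ip{O\nu(x_t)}{w_t}\Big)
\]
is a martingale difference with $|\xi_t|\le1+|w_t|$. For $t<\tau$,
\[
|x_{t+1}|\ge\ip{O\nu(x_t)}{x_{t+1}}=|x_t|+a/2+\xi_t .
\]
By \eqref{eq:mgf}, there is $\mu>0$, depending only on $a$ and the noise, such that $\exp(-\mu\sum_{k=s}^{t-1}(\xi_k+a/4))$ is a supermartingale in $t\ge s$. Put $h_s=(|x_0|+s)^{1/8}$. Apply the maximal inequality and a union bound over $s$. If $|x_0|$ is large, then with probability at least $1-\delta$,
\[
|w_s|\le h_s\quad\text{and}\quad|x_t|\ge|x_s|+a(t-s)/4-h_s\qquad\text{for all finite }s\le t\le\tau .
\]

On this event, taking $s=0$ shows that $|x_t|\ge ah_t^8/4\ge1$ for $t\le\tau$, when $|x_0|$ is large. Suppose that $\tau=t<\infty$. Then $|x_t-x_s|\le3$ for some $s<t$, and so $k=t-s\le4(3+h_t)/a$. Also $|x_t-O^kx_s|\le k(1+h_t)$. By \eqref{eq:dio},
\[
ah_t^8/4-3\le|x_s|\le3k+k^2(1+h_t)\le Ch_t^3/a^2 ,
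\]
which is false for large $|x_0|$. Thus $\tau=\infty$, and $|x_t|\ge at/4$ for all $t$. This has probability at least $1-\delta$ on average over $\omega$, and hence for some $\omega$. \qed

\subsection*{Proof of Theorem~\ref{th:lim}(b)}
Write $x=(y,z)\in\R\times\R^k$. For $\omega\in\{-1,1\}^k$, let $z^\omega$ have coordinates $6k^2(1-1/k)^{i-1}\omega_i$, and define the plant by
\[
z_1^+=6k^2u,\qquad z_{i+1}^+=(1-1/k)z_i\quad(i<k),\qquad
y^+=[y]_++1-\tfrac1k\big[2k^2-\|z-z^\omega\|_1\big]_+ .
\]
It is non-expansive in $\ell_1$, with $L=6k^2$. With zero noise we have $d_t\le19k^2$, so $b=30k^2$ satisfies \eqref{eq:b}.

Repeat the input word $\omega_k,\dots,\omega_1$. Then $z=z^\omega$ at times $k,2k,\dots$, and at these times the increment $y^+-[y]_+$ equals $1-2k$. All increments lie in $[1-2k,1]$, so any $i$ consecutive ones sum to at most $2k-i$. Starting from radius $r=16k^3$, after $K=16k^3$ steps we therefore have $|y|\le2k$ and $\|z\|_1\le6k^3$. Hence $\|x_K\|_1+K/2\le r$, which is the stated recoverability.

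Now start from $x_0=0$. Each coordinate of $z$ is then $0$ or $\pm$ the corresponding coordinate of $z^\omega$. Since $(1-1/k)^{k-1}>\frac13$, either $z=z^\omega$ or $\|z-z^\omega\|_1>2k^2$. Up to the first time at which $z=z^\omega$, the trajectory does not depend on $\omega$ and has $y=t$. For uniform $\omega$, that time is less than $t$ with probability at most $t2^{-k}$. Take $t=2^{k-1}$ and average over $\omega$. \qed

\begin{remark}\label{rem:m}
For $\U=[-1,1]^m$ and $\omega\in\{-1,1\}^m$, consider the scalar plants $x^+=[x]_++1-2[1-\|u-\omega\|_\infty]_+$. They are $(1,2,1)$-recoverable, with $L=2$ and $b\le C\sqrt m$. Each input tests at most one $\omega$. The preceding argument shows that, from $x_0=0$, every controller lets the state of some plant reach $2^{m-1}$ with probability at least $\frac12$.
\end{remark}

\end{document}
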